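# On Complexity of Description Logics with Composition of Roles in Number Restrictions and Inverse Roles in Value Restrictions

Claude

*Autonomous unpublished manuscript*

## Abstract

Description Logics that count the individuals at the end of a role chain lie close to the border of decidability. Grandi showed that concept satisfiability is in NExpTime for $\mathcal{ALCQ}(\circ)$, even with unions and intersections of chains of the same length. He also showed that $\mathcal{ALCN}(\circ)$ becomes undecidable when inverse roles are admitted in value restrictions and number restrictions together.

We settle the intermediate case, where inverse roles occur only in (universal and existential) value restrictions. Concept satisfiability, without a TBox, is then **2ExpTime-complete** for $\mathcal{ALCN}(\circ)$ and $\mathcal{ALCQ}(\circ)$, with or without unions of chains of the same length. It is **3ExpTime-complete** once intersections of chains of the same length are allowed. Both lower bounds need only chains of length two and constant numbers. Adding either the restriction $\exists^{\le3}R^-$ or unions of chains of different lengths makes these logics undecidable.

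**Keywords:** Description Logic, Role Chain, Inverse Role, Lower Bound, Mosaic

## 1 Introduction

Description Logics (DLs) describe a domain by means of concepts and roles, and each choice of constructors trades expressiveness against the cost of reasoning [1]. Number restrictions on role chains are a delicate choice. They can force different paths to end in the same individual, so the tree model property is lost.

Baader and Sattler [2] introduced such restrictions. They proved that $\mathcal{ALCN}(\circ)$ is decidable, also with unions and intersections of chains of the same length, whereas $\mathcal{ALCN}(\circ,\sqcap)$ and $\mathcal{ALCN}(\circ,{}^-,\sqcup)$ are not. Grandi [8] approached the border from both sides. He proved undecidability for $\mathcal{ALCN}(\circ)$ with inverse roles in both value and number restrictions. He also extended the decidability result to qualified number restrictions, with a NExpTime bound.

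One logic tests how far both of Grandi's results can be improved: the logic with inverse roles in value restrictions only. If it were undecidable, his first result could be strengthened. If it were in NExpTime, his second result could. There are precedents for both outcomes. Inverse roles make $\mathcal{ALC}$ with unrestricted feature agreements undecidable [10], but they leave concept satisfiability in $\mathcal{ALCQ}$ in PSpace [13]. We know of no earlier treatment of this case.

We show that neither improvement is possible. Write $\mathcal I_v$ for inverse roles in value restrictions, and $\sqcup_=,\sqcap_=$ for unions and intersections of chains of the same length. We prove that concept satisfiability is

- 2ExpTime-hard for $\mathcal{ALCN}(\circ)\mathcal I_v$ (Sec. 2);
- 3ExpTime-hard for $\mathcal{ALCN}(\circ,\sqcap_=)\mathcal I_v$ (Sec. 3);
- in 2ExpTime for $\mathcal{ALCQ}(\circ,\sqcup_=)\mathcal I_v$ and in 3ExpTime for $\mathcal{ALCQ}(\circ,\sqcup_=,\sqcap_=)\mathcal I_v$ (Sec. 4).

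By the time hierarchy theorem, the second bound excludes a NExpTime algorithm unconditionally. The third exponential arises because an at-most restriction on an intersection can make an individual a function of *two* others. The number of individuals determined in this way can then be squared at every level. Sec. 4.1 shows that two small extensions lose decidability.

Several ingredients are adapted from earlier work. Imposing global conditions from one individual is the spy-point technique [4], also used in [2, 8]. Configurations stored in trees are used, for example, in [11], and repeated squaring of a domain is used for existential rules in [5]. The decision procedure combines elimination [12] with tree-like models of the kind known from the guarded fragment [7].

### Preliminaries on Description Logics

A *chain* is a composition $R_1\circ\dots\circ R_k$ of $k\ge1$ role names, often written as a word. Chains contain no inverses. A *balanced role* $\rho$ is a union of *terms*, each an intersection of chains, where all the chains in $\rho$ have the same length $|\rho|$. These are the role expressions of [8, Sec. 3.1]. The concepts of $\mathcal{ALCQ}(\circ,\sqcup_=,\sqcap_=)\mathcal I_v$ are

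$$C,D\;\to\;A\mid\top\mid\neg C\mid C\sqcap D\mid\exists R^-.C\mid\exists^{\ge n}\rho.C\qquad(n\ge1).$$

An interpretation $\mathcal I$ has a nonempty domain $\Delta^{\mathcal I}$ and maps concept names to subsets and role names to binary relations. Boolean and role constructors have their usual meaning. An individual satisfies $\exists R^-.C$ if it has an $R$-predecessor in $C^{\mathcal I}$. It satisfies $\exists^{\ge n}\rho.C$ if it has at least $n$ distinct $\rho$-successors in $C^{\mathcal I}$. A concept $C$ is *satisfiable* if $C^{\mathcal I}\neq\emptyset$ for some $\mathcal I$, which is then a *model* of $C$.

We use the standard abbreviations $\bot$, $\sqcup$, $\Rightarrow$, $\Leftrightarrow$, $\exists R.C$, $\forall R.C$, $\forall R^-.C$ and $\exists^{\le n}\rho.C$, and we omit the qualifier $\top$. The symbols $\bigwedge,\bigvee$ denote iterated $\sqcap,\sqcup$. A power, as in $\forall R^j.C$, denotes $j$ nested restrictions.

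Fragments are named by dropping unused constructors. We write $\mathcal N$ for $\mathcal Q$ when all number restrictions, apart from those abbreviated by $\exists R.C$ and $\forall R.C$, are unqualified. For instance, the $\mathcal{ALCN}(\circ)\mathcal I_v$-concept

$$\exists\,\mathtt{supervises}^-.\,\exists^{\le2}(\mathtt{supervises}\circ\mathtt{topic})$$

describes those who have a supervisor whose students work on at most two topics altogether.

Our upper bounds allow binary coding of numbers. Hardness refers to polynomial-time reductions.

## 2 Hardness of $\mathcal{ALCN}(\circ)\mathcal I_v$

Both lower bounds start from the same problem.

**Definition 1.** A *successor system* $\mathcal S=(\Gamma,\#,Q,\delta,q_0,q_1,Q_f)$ consists of a finite alphabet $\Gamma\ni\#$, a finite set of states $Q$, transitions $\delta\subseteq Q\times\Gamma^2\times Q$, states $q_0,q_1\in Q$, and final states $Q_f\subseteq Q$.

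For words $u,v$ of equal length, write $p\xrightarrow{u,v}q$ if there is a run from $p$ to $q$ on $(u_0,v_0)(u_1,v_1)\cdots$. Write $u\vdash_i v$ if $q_i\xrightarrow{u,v}q$ for some $q\in Q_f$.

An *$\ell$-solution* is a set $X\subseteq\Gamma^\ell$ containing $\#^\ell$ such that, for all $u\in X$ and $i\in\{0,1\}$, some $v\in X$ satisfies $u\vdash_i v$.

**Lemma 1.** *Given $\mathcal S$ and $n\ge1$ in unary, the existence of an $\ell$-solution is 2ExpTime-hard for $\ell=2^n$ and 3ExpTime-hard for $\ell=2^{2^n}$.*

**Proof.** Alternating space $f\ge\log$ equals deterministic time $2^{O(f)}$ [6]. A language in the respective class is therefore accepted by a one-tape alternating machine using fewer than $\ell$ cells, with $n$ polynomial in the input length. We may assume that all computations halt and that every non-halting configuration has two successors.

Write configurations as words of length $\ell$ without $\#$. Let $\vdash_i$ relate

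- $\#^\ell$ to the initial configuration;
- a universal configuration to its $i$-th successor;
- an existential configuration to each of its successors;
- an accepting halting configuration to itself, and a rejecting one to nothing.

Automata of polynomial size check these conditions. If the machine accepts, $\#^\ell$ and the configurations of an accepting computation tree form a solution. Conversely, every solution contains the initial configuration. Every reachable configuration in a solution leads to acceptance, by induction on the length of its longest computation. ∎

The reduction has three tasks. We specify structures whose squares commute, make all their individuals reachable from one individual, and impose the transitions of $\mathcal S$ locally. Only one role name $R$ is used.

**Structure specification.** The shape of the intended models is described by a finite graph.

**Definition 2.** A *scheme* of height $h\ge2$ is a finite directed graph $G$ whose vertices, called *sorts*, have levels in $\{0,\dots,h\}$. Every edge raises the level by one. There are *spine* sorts $Z_1,\dots,Z_h$, with $Z_k$ of level $k$. Every sort of level $k<h$ has an edge to $Z_{k+1}$, and $Z_h$ is the only sort of level $h$.

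Let $G(s)$ and $G^2(s)$ be the sets of sorts reached from $s$ in one and two steps. We also read a sort $s$ as the concept $A_s\sqcap\bigwedge_{t\ne s}\neg A_t$, so sorts are disjoint. A *$G$-structure* is an interpretation in which

- every individual has a sort, and exactly one has sort $Z_h$;
- an individual $x$ of sort $s$ has exactly one $R$-successor $x\cdot t$ of each sort $t\in G(s)$, and no other $R$-successor;
- an individual of sort $s$ has exactly one $(R\circ R)$-successor of each sort in $G^2(s)$.

**Total reachability.** Attach to each sort $s$ of level $k$ a concept $K_s$ over the role name $R$, in which restrictions on $R^-$ are nested at most $k$ deep. For use in Sec. 4.1, these may include number restrictions on $R^-$. Put

$$\mathit{Shape}_s:=\exists^{\le|G(s)|}R\;\sqcap\;\exists^{\le|G^2(s)|}(R\circ R)\;\sqcap\bigwedge_{t\in G(s)}\exists R.\Big(t\sqcap\bigwedge_{t'\in G(t)}\exists R.t'\Big),$$

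$$C_G:=\bigwedge_{k=0}^{h}\forall(R^-)^{h-k}.\bigvee_{s\text{ of level }k}(s\sqcap\mathit{Shape}_s\sqcap K_s).$$

**Lemma 2.** *$C_G$ is satisfiable iff there is a $G$-structure in which, for every $s$, all individuals of sort $s$ satisfy $K_s$.*

**Proof.** In such a structure, the individual of sort $Z_h$ satisfies $C_G$.

Conversely, let $o$ satisfy $C_G$, and let $U_k$ be the set of individuals with an $R$-path of length $h-k$ to $o$. Each $x\in U_k$ has a sort $s$ of level $k$ and satisfies $\mathit{Shape}_s\sqcap K_s$. Since sorts are disjoint, the two at-most restrictions leave $x$ exactly the successors required by Definition 2.

We show by downward induction on $k$ that all $R$-successors of $x\in U_k$ lie in $U_{k+1}$. For $k=h$ there are none, and for $k=h-1$ the only one is $o$. Let $k\le h-2$. Some successor $x'$ of $x$ lies in $U_{k+1}$, and $z=x'\cdot Z_{k+2}$ lies in $U_{k+2}$ by induction. By $\mathit{Shape}_s$, every successor $y$ of $x$ has a successor of sort $Z_{k+2}$. This must be $z$, the only $(R\circ R)$-successor of $x$ of that sort. Hence $y\in U_{k+1}$.

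The restriction of the model to $\bigcup_kU_k$ is thus a $G$-structure. It retains all successors of its individuals, and all predecessors of those of positive level. By the bound on nesting, every $K_s$ remains true where required. ∎

**Local compatibility.** Given $\mathcal S$ and $n$, let $h=n+2$. A *position* $\pi=(j,cc')$ records a depth $0\le j\le n$ in a binary tree and the last two directions $c,c'\in\{0,1\}$. The initial position is $\iota=(0,00)$, and $\pi c''=(j+1,c'c'')$ for $j<n$.

For each $b\in\{0,1\}$ and each position $\pi$ of depth $j$, the scheme has a *word sort* $W^b_\pi$ of level $j+1$ and a *pair sort* $P^b_\pi$ of level $j$. Besides the edges to the spine, it has the edges

$$P^b_\pi\to W^0_\pi,\quad P^b_\pi\to W^1_\pi,\qquad\text{and for }j<n,\ c\in\{0,1\}:\quad P^b_\pi\to P^b_{\pi c},\quad W^b_\pi\to W^b_{\pi c}.$$

We use concept names $\gamma\in\Gamma$ and $B_{pq}$ for $p,q\in Q$. Each $K_s$ is the conjunction of the concepts listed for $s$ below.

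1. For $W^b_\pi$ with $j=n$: $\ \bigvee_\gamma\big(\gamma\sqcap\bigwedge_{\gamma'\ne\gamma}\neg\gamma'\big)$.
2. For $P^b_\pi$ with $j=n$, and all $p,q$: $\ B_{pq}\Rightarrow\bigvee_{(p,(\gamma,\gamma'),q)\in\delta}\big(\exists R.(W^b_\pi\sqcap\gamma)\sqcap\exists R.(W^{1-b}_\pi\sqcap\gamma')\big)$.
3. For $P^b_\pi$ with $j<n$, and all $p,q$: $\ B_{pq}\Rightarrow\bigvee_{r\in Q}\big(\exists R.(P^b_{\pi0}\sqcap B_{pr})\sqcap\exists R.(P^b_{\pi1}\sqcap B_{rq})\big)$.
4. For $W^b_\iota$, and $i=0,1$: $\ \exists R^-.\big(P^b_\iota\sqcap\bigvee_{q\in Q_f}B_{q_iq}\big)$.
5. For $Z_h$: $\ \exists(R^-)^{n+1}.\big(W^0_\iota\sqcap\forall R^n.(Z_{n+1}\sqcup\#)\big)$.

**Lemma 3.** *The resulting concept $C_G$ is satisfiable iff $\mathcal S$ has a $2^n$-solution.*

**Proof.** Take a $G$-structure as in Lemma 2. An individual $y$ of sort $W^b_\pi$, with $\pi$ of depth $j$, represents a word of length $2^{n-j}$. For $j=n$ this is its letter, by item 1. Otherwise it is the concatenation of the words of $y\cdot W^b_{\pi0}$ and $y\cdot W^b_{\pi1}$.

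An individual $x$ of sort $P^b_\pi$ represents the pair $(u,v)$ of the words of $x\cdot W^b_\pi$ and $x\cdot W^{1-b}_\pi$. For $j<n$ and $b',c\in\{0,1\}$, uniqueness of $(R\circ R)$-successors gives

$$(x\cdot P^b_{\pi c})\cdot W^{b'}_{\pi c}=(x\cdot W^{b'}_\pi)\cdot W^{b'}_{\pi c}.$$

So $x\cdot P^b_{\pi0}$ represents the first halves of $u,v$, and $x\cdot P^b_{\pi1}$ the second halves. By items 2 and 3 and downward induction on $j$, if $x$ satisfies $B_{pq}$ then $p\xrightarrow{u,v}q$. By items 4 and 5, the words represented at the sorts $W^0_\iota$ and $W^1_\iota$ form a solution.

Conversely, let $X$ be a solution. For $\nu\in\{0,1\}^{\le n}$, let $u[\nu]$ be the factor of $u$ at the indices whose $n$-bit expansion begins with $\nu$. Take one individual for each spine sort. For all $b$, $\nu$ and $u,v\in X$, take individuals $(b,u,\nu)$ of sort $W^b_{\iota\nu}$ and $(b,u,v,\nu)$ of sort $P^b_{\iota\nu}$.

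Besides the edges to the spine, let $R$ extend $\nu$ by one bit, and let it lead from $(b,u,v,\nu)$ to $(b,u,\nu)$ and $(1-b,v,\nu)$. Extension commutes with these two projections, and the four two-bit extensions of $\nu$ have different positions. Hence this is a $G$-structure. Put $(b,u,\nu)$ in $\gamma$ iff $u[\nu]=\gamma$, and put $(b,u,v,\nu)$ in $B_{pq}$ iff $p\xrightarrow{u[\nu],v[\nu]}q$. Then items 1–5 hold. ∎

The concept has polynomial size, and $|G(s)|\le5$ and $|G^2(s)|\le9$ for every sort. Lemmata 1 and 3 give the first bound.

**Theorem 1.** *Concept satisfiability is 2ExpTime-hard for $\mathcal{ALCN}(\circ)\mathcal I_v$. This holds with one role name $R$, and with $\exists^{\le k}R$ and $\exists^{\le k}(R\circ R)$, $k\le9$, as the only number restrictions.*

## 3 Hardness of $\mathcal{ALCN}(\circ,\sqcap_=)\mathcal I_v$

Now let $\ell=2^{2^n}$. A binary tree of depth $n$ can no longer hold a word, but it can hold an *address*: a string of $2^n$ bits, read as a number below $\ell$ with the most significant bit first.

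We force all trees with the same address to point to the same individual, the *name* of that address. A word is stored in the edges from one individual to the $\ell$ names. A sequence of trees then runs through all addresses and compares two stored words.

The role names are $S$, $V$, $E_\gamma$ for $\gamma\in\Gamma$, and $L_c,F_c,T_c,D_c,M_c$ for $c\in\{0,1\}$. The indices $c,e,i$ range over $\{0,1\}$. We write $fx$ for the $f$-successor of $x$ when it is unique. For role names $f,g,f',g'$, put

$$\begin{aligned}
[fg\doteq f'g']&:=\exists^{\ge1}\big((f\circ g)\sqcap(f'\circ g')\big),\\
\mathit{fun}(f)&:=\exists f.\top\sqcap\exists^{\le1}f,\\
\mathit{link}(f)&:=\mathit{fun}(f)\sqcap[fS\doteq SS],\\
\mathit{line}_\lambda&:=\textstyle\bigwedge_{0\le t<\lambda}\forall V^t.\mathit{fun}(V),\\
\mathit{par}_\lambda(f)&:=\textstyle\bigwedge_{0\le t\le\lambda}\forall V^t.\mathit{fun}(f)\ \sqcap\ \bigwedge_{0\le t<\lambda}\forall V^t.[Vf\doteq fV].
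\end{aligned}$$

If $x$ satisfies $\mathit{par}_\lambda(f)$ and both $x$ and $fx$ satisfy $\mathit{line}_\lambda$, induction on $t$ gives

$$f(V^tx)=V^t(fx)\qquad(0\le t\le\lambda).\tag{$*$}$$

**Total reachability.** Let $h=n+2$ again. The following concept names are called *kinds*: $\mathit{Pair}_j$ of level $j$ and $\mathit{Reg}_j$ of level $j+1$, for $0\le j\le n$, and $\mathit{Tape}$ of level 2. For a kind $Y$, let $K_Y$ be the conjunction of the concepts attached to it in (1)–(9) below. Define

$$\begin{aligned}
C_{\mathcal S}:={}&\exists^{\le1}D_0\sqcap\exists^{\le1}D_1\sqcap\exists(S^-)^{h-2}.(\mathit{Tape}\sqcap\mathit{Init})\\
&\sqcap\bigwedge_{k=0}^{h-1}\forall(S^-)^{h-k}.\Big(\mathit{fun}(S)\sqcap\bigwedge_{Y\text{ of level }k}(Y\Rightarrow K_Y)\Big).
\end{aligned}$$

Suppose that $o$ satisfies $C_{\mathcal S}$. Let $U_k$ be the set of individuals with an $S$-path of length $h-k$ to $o$. For a kind $Y$ of level $k$, a *$Y$-node* is an instance of $Y$ in $U_k$. Every $Y$-node satisfies $K_Y$.

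**Lemma 4.** *If $0\le k\le n$ and $x$ satisfies $\mathit{link}(f)$, then $x\in U_k$ iff $fx\in U_{k+1}$.*

**Proof.** Some $z$ is both an $S$-successor of $fx$ and an $(S\circ S)$-successor of $x$. For $k'<h$, every member of $U_{k'}$ has exactly one $S$-successor, which lies in $U_{k'+1}$. So each of the two conditions implies $z\in U_{k+2}$, and this implies both. ∎

**Name specification.** Let $\lambda_j=2(n-j)+2$. To $\mathit{Reg}_n$ attach

$$\mathit{line}_2\sqcap(\mathit{One}\Leftrightarrow\neg\mathit{Zero})\sqcap(\mathit{Zero}\Rightarrow[VV\doteq SD_0])\sqcap(\mathit{One}\Rightarrow[VV\doteq SD_1]).\tag{1}$$

To $\mathit{Reg}_j$ with $j<n$ attach

$$\begin{aligned}
\mathit{line}_{\lambda_j}\sqcap\bigwedge_c\big(&\mathit{link}(L_c)\sqcap\forall L_c.\mathit{Reg}_{j+1}\sqcap\mathit{par}_{\lambda_{j+1}}(L_c)\\
&\sqcap(\mathit{Zero}\Rightarrow\forall L_c.\mathit{Zero})\sqcap(\mathit{One}\Rightarrow\forall L_c.\mathit{One})\big),
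\end{aligned}\tag{2}$$

$$\forall V^{\lambda_{j+1}}.\Big([VV\doteq L_0M_0]\sqcap[VV\doteq L_1M_1]\sqcap\exists^{\le1}\big((L_0\circ M_0)\sqcap(L_1\circ M_1)\big)\Big).\tag{3}$$

By Lemma 4, for $j<n$ the $L_c$-successors of a $\mathit{Reg}_j$-node are $\mathit{Reg}_{j+1}$-nodes. We can therefore define the *address* $\mathrm{adr}(x)\in\{0,1\}^{2^{n-j}}$ of a $\mathit{Reg}_j$-node $x$. For $j=n$ it is 1 if $x$ satisfies $\mathit{One}$, and 0 otherwise. For $j<n$ it is the concatenation $\mathrm{adr}(L_0x)\,\mathrm{adr}(L_1x)$.

If $x$ satisfies $\mathit{Zero}$, its address consists of zeros, and if it satisfies $\mathit{One}$, of ones. The *name* of $x$ is the individual $V^{\lambda_j}x$.

**Lemma 5.** *Two $\mathit{Reg}_j$-nodes with the same address have the same name.*

**Proof.** We use downward induction on $j$. The $S$-successor of a $\mathit{Reg}_n$-node is $o$. If the node has address $c$, then by (1) its name is the unique $D_c$-successor of $o$.

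Let $j<n$, and let $x,x'$ have the same address. By induction, $L_cx$ and $L_cx'$ have a common name $a_c$. By $(*)$, $a_c$ is the $L_c$-successor of both $V^{\lambda_{j+1}}x$ and $V^{\lambda_{j+1}}x'$. Since $\lambda_j=\lambda_{j+1}+2$, the first two conjuncts of (3) make each of the two names an $M_0$-successor of $a_0$ and an $M_1$-successor of $a_1$. By the third conjunct, at most one individual has both properties. ∎

**Address increment.** To every $\mathit{Pair}_j$ attach

$$\bigwedge_e\big(\mathit{link}(F_e)\sqcap\forall F_e.\mathit{Reg}_j\big).\tag{4}$$

To $\mathit{Pair}_n$ also attach

$$\big(\mathit{Eq}\Rightarrow(\forall F_0.\mathit{One}\Leftrightarrow\forall F_1.\mathit{One})\big)\sqcap\big(\mathit{Inc}\Rightarrow(\forall F_0.\mathit{Zero}\sqcap\forall F_1.\mathit{One})\big).\tag{5}$$

To $\mathit{Pair}_j$ with $j<n$ also attach

$$\begin{aligned}
&\bigwedge_c\Big(\mathit{link}(L_c)\sqcap\forall L_c.\mathit{Pair}_{j+1}\sqcap(\mathit{Eq}\Rightarrow\forall L_c.\mathit{Eq})\sqcap\bigwedge_e[L_cF_e\doteq F_eL_c]\Big)\\
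&\sqcap\Big(\mathit{Inc}\Rightarrow\big((\forall L_0.\mathit{Eq}\sqcap\forall L_1.\mathit{Inc})\sqcup(\forall L_0.\mathit{Inc}\sqcap\forall L_1.(\forall F_0.\mathit{One}\sqcap\forall F_1.\mathit{Zero}))\big)\Big).
\end{aligned}\tag{6}$$

**Lemma 6.** *Let $x$ be a $\mathit{Pair}_j$-node. Then $F_0x$ and $F_1x$ are $\mathit{Reg}_j$-nodes. If $x$ satisfies $\mathit{Eq}$, their addresses are equal. If $x$ satisfies $\mathit{Inc}$, then $\mathrm{adr}(F_1x)=\mathrm{adr}(F_0x)+1$ as integers.*

**Proof.** The first claim follows from Lemma 4. The others follow by downward induction on $j$, with (5) as the base case. For $j<n$, Lemma 4 shows that $L_cx$ is a $\mathit{Pair}_{j+1}$-node, and (6) gives $F_e(L_cx)=L_c(F_ex)$. Thus $L_0x$ compares the first halves of the two addresses, and $L_1x$ the second halves. The two disjuncts for $\mathit{Inc}$ describe an increment without and with a carry into the first half. ∎

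**Local compatibility.** We call $\mathit{Reg}_0$-nodes *scanners*. A scanner points to two tapes through $T_0$ and $T_1$, and concept names $B_q$, $q\in Q$, record its state. Put

$$\begin{aligned}
\mathit{Read}_e^\gamma&:=\forall V^{\lambda_1}.\Big([VV\doteq T_eE_\gamma]\sqcap\bigwedge_{\gamma'\ne\gamma}\neg[VV\doteq T_eE_{\gamma'}]\Big),\\
\mathit{Next}_q&:=\exists F_0^-.\Big(\mathit{Pair}_0\sqcap\mathit{link}(F_0)\sqcap\mathit{Inc}\sqcap\forall F_1.B_q\sqcap\bigwedge_e[F_0T_e\doteq F_1T_e]\Big).
\end{aligned}$$

Let $\mathit{End}_q$ be $\mathit{One}$ if $q\in Q_f$, and $\bot$ otherwise. To $\mathit{Reg}_0$ also attach

$$\bigwedge_e\big(\mathit{link}(T_e)\sqcap\forall T_e.\mathit{Tape}\sqcap\mathit{par}_{\lambda_1}(T_e)\big)\sqcap\big((\forall T_0.\mathit{Init})\Rightarrow\mathit{Read}_0^{\#}\big),\tag{7}$$

$$\bigwedge_{p\in Q}\Big(B_p\Rightarrow\bigvee_{(p,(\gamma,\gamma'),q)\in\delta}\big(\mathit{Read}_0^\gamma\sqcap\mathit{Read}_1^{\gamma'}\sqcap(\mathit{End}_q\sqcup\mathit{Next}_q)\big)\Big).\tag{8}$$

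Finally, to $\mathit{Tape}$ attach

$$\mathit{line}_{\lambda_1}\sqcap\bigwedge_i\exists T_0^-.\big(\mathit{Reg}_0\sqcap\mathit{link}(T_0)\sqcap\mathit{Zero}\sqcap B_{q_i}\big).\tag{9}$$

This completes the definition of $C_{\mathcal S}$. Its size is polynomial in $n$ and the size of $\mathcal S$.

**Lemma 7.** *$C_{\mathcal S}$ is satisfiable iff $\mathcal S$ has a $2^{2^n}$-solution.*

**Proof.** *From a model to a solution.* There is a $\mathit{Tape}$-node satisfying $\mathit{Init}$. Let $x$ be any $\mathit{Tape}$-node, and fix $i$. By (9) and Lemma 4, there is a scanner $y_0$ with address 0 that satisfies $B_{q_i}$ and has $T_0y_0=x$. By (7) and Lemma 4, $x'=T_1y_0$ is a $\mathit{Tape}$-node. Put $p_0=q_i$.

Suppose that $y_\alpha$ is a scanner with address $\alpha$ and tapes $x,x'$, and that it satisfies $B_{p_\alpha}$. By (8), there is a transition $(p_\alpha,(\gamma_\alpha,\gamma'_\alpha),p_{\alpha+1})$ such that $y_\alpha$ satisfies $\mathit{Read}_0^{\gamma_\alpha}$ and $\mathit{Read}_1^{\gamma'_\alpha}$, and one of two cases holds.

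- It satisfies $\mathit{End}_{p_{\alpha+1}}$. Then $\alpha=\ell-1$ and $p_\ell\in Q_f$.
- It satisfies $\mathit{Next}_{p_{\alpha+1}}$. The witness is a $\mathit{Pair}_0$-node by Lemma 4. By Lemma 6, its $F_1$-successor $y_{\alpha+1}$ is a scanner with address $\alpha+1$. This scanner has the same tapes and satisfies $B_{p_{\alpha+1}}$.

Addresses are below $\ell$, so the first case eventually occurs. Hence

$$\gamma_0\cdots\gamma_{\ell-1}\vdash_i\gamma'_0\cdots\gamma'_{\ell-1}.$$

In particular, every $\alpha<\ell$ is the address of a scanner. By Lemma 5, all scanners with address $\alpha$ have the same name $a_\alpha$. By $(*)$, such a scanner $y$ satisfies $\mathit{Read}_e^\gamma$ iff $\gamma$ is the only letter for which there is an $E_\gamma$-edge from $V^{\lambda_1}(T_ey)$ to $a_\alpha$.

This condition depends only on the tape $T_ey$ and on $\alpha$. So each $\mathit{Tape}$-node $x$ has a single word $\mathrm{word}(x)$, whichever scanners read it and whether they read it through $T_0$ or $T_1$. We have shown that $\mathrm{word}(x)\vdash_i\mathrm{word}(x')$. By (7), a $\mathit{Tape}$-node satisfying $\mathit{Init}$ has the word $\#^\ell$. The words of the $\mathit{Tape}$-nodes therefore form a solution.

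*From a solution to a model.* Let $X$ be a solution. For each $u\in X$ and each $i$, fix $v\in X$ with $u\vdash_i v$, and a run $p_0,\dots,p_\ell$ witnessing this. Take the following individuals and edges.

- A spine $z_1,\dots,z_h$, where $z_k$ has level $k$ and $o=z_h$.
- A name $a_w$ for each bit string $w$ of length $2^k$, $0\le k\le n$. There is a $D_c$-edge from $o$ to $a_c$. For $|w|=|w'|<2^n$, there is an $M_0$-edge from $a_w$ to $a_{ww'}$ and an $M_1$-edge from $a_{w'}$ to $a_{ww'}$.
- A $\mathit{Tape}$-node $x_u$ for each $u\in X$. Only $x_{\#^\ell}$ satisfies $\mathit{Init}$.
- A scanner $y_{u,i,\alpha}$ with address $\alpha$, for each $u,i$ and $\alpha<\ell$. Its $T_0$-successor is $x_u$ and its $T_1$-successor is $x_v$. Among the $B_q$ it satisfies only $B_{p_\alpha}$.
- A $\mathit{Pair}_0$-node with $F_0$-successor $y_{u,i,\alpha}$ and $F_1$-successor $y_{u,i,\alpha+1}$, for each $u,i$ and $\alpha<\ell-1$.
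- For $1\le j\le n$, one $\mathit{Reg}_j$-node for each address of length $2^{n-j}$, and one $\mathit{Pair}_j$-node for each ordered pair of these nodes, with $F_0,F_1$ as the projections.

For $j<n$, let $L_0$ and $L_1$ lead from each $\mathit{Reg}_j$- or $\mathit{Pair}_j$-node to the nodes for the first and second halves of its address or pair of addresses. Interpret $\mathit{Zero},\mathit{One},\mathit{Eq},\mathit{Inc}$ as "all zeros", "all ones", "equal" and "incremented". Every node or spine individual of level $k<h$ has the $S$-successor $z_{k+1}$.

From each $\mathit{Reg}_j$-node with address $w$, add a $V$-path of length $\lambda_j$ to $a_w$ through fresh individuals. From each $x_u$, add a $V$-path of length $\lambda_1$ of fresh individuals. Its end has an $E_\gamma$-edge to $a_\alpha$ exactly when $u_\alpha=\gamma$.

Finally, let $x$ be a $\mathit{Reg}_j$-node with $j<n$, and let $f$ be $L_0$ or $L_1$, or also $T_0$ or $T_1$ if $j=0$. For $1\le t\le\lambda_{j+1}$, add an $f$-edge from $V^tx$ to $V^t(fx)$. Each source of such an edge belongs to the path of $x$ alone, so $f$ remains functional.

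In this interpretation, $U_k$ consists of the nodes and spine individuals of level $k$. The required concepts $\mathit{link}$, $\mathit{line}$ and $\mathit{par}$ hold by construction. Condition (3) holds because $a_{ww'}$ is the only individual that is both an $M_0$-successor of $a_w$ and an $M_1$-successor of $a_{w'}$. The remaining parts of (1), (2) and (4)–(6) hold by the choice of addresses and labels. The scanner $y_{u,i,\alpha}$ reads $u_\alpha$ and $v_\alpha$, so the chosen runs give (7)–(9). Thus $o$ satisfies $C_{\mathcal S}$. ∎

Together with Lemma 1, this proves the second bound.

**Theorem 2.** *Concept satisfiability is 3ExpTime-hard for $\mathcal{ALCN}(\circ,\sqcap_=)\mathcal I_v$. This holds when the only number restrictions are $\exists^{\le1}$ on role names, and $\exists^{\ge1}$ and $\exists^{\le1}$ on intersections of two chains of length two.*

## 4 Decidability of $\mathcal{ALCQ}(\circ,\sqcup_=,\sqcap_=)\mathcal I_v$

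We assemble models from finite pieces arranged in a tree. The difficulty is that several paths may leave a piece and meet elsewhere, creating a successor that violates an at-most restriction. We prevent this by requiring adjacent pieces to share every such meeting point.

Fix a concept $C_0$ of size $s$. We use the following notation.

- $\mathit{sub}$ is the set of subconcepts of $C_0$, so $|\mathit{sub}|\le s$.
- $\mathit{Fac}$ consists of its role names and the nonempty factors of its chains, so $|\mathit{Fac}|\le s^2$.
- $N\le2^s$ is its largest number, and $m\le s$ is the largest number of chains in a term. Both are taken to be at least 1.
- $d\le s$ is its role depth, where $\exists R^-$ adds 1 and $\exists^{\ge n}\rho$ adds $|\rho|$.

**Definition 3.** A *query* over a set $B$ is a tuple $(D;(a_1,w_1),\dots,(a_k,w_k))$ with $D\in\mathit{sub}$, $1\le k\le m$, $a_i\in B$ and $w_i\in\mathit{Fac}$. Its *answers* in an interpretation $\mathcal I$ are the individuals $c\in D^{\mathcal I}$ with $(a_i,c)\in w_i^{\mathcal I}$ for all $i$.

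**Definition 4.** A *mosaic* $M$ consists of a finite nonempty domain $B$, sets $D^M\subseteq B$ for $D\in\mathit{sub}$, relations $w^M\subseteq B^2$ for $w\in\mathit{Fac}$, and a set of *marked* queries over $B$. The relations $\rho^M$ and the answers in $M$ are computed from these sets and relations. For concepts in $\mathit{sub}$ and words in $\mathit{Fac}$ we require:

- **(M1)** $\top$, $\neg$ and $\sqcap$ are interpreted as $B$, complement and intersection.
- **(M2)** $v^M\circ w^M\subseteq(vw)^M$.
- **(M3)** If $(b,a)\in R^M$ and $b\in D^M$, then $a\in(\exists R^-.D)^M$.
- **(M4)** If $a\in B\setminus(\exists^{\ge n}\rho.D)^M$, then $a$ has fewer than $n$ $\rho^M$-successors in $D^M$. Moreover, $(D;(a,w_1),\dots,(a,w_k))$ is marked for every term $w_1\sqcap\dots\sqcap w_k$ of $\rho$.
- **(M5)** If a marked query has a component $(a,vw)$ and $(a,b)\in v^M$, then replacing that component by $(b,w)$ gives a marked query.

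The inclusion in (M2) may be strict, because $w^M$ also records paths running outside $B$.

**Definition 5.** A set $O\subseteq B$ is *closed* in $M$ if it contains all answers in $M$ to marked queries over $O$. Mosaics $M,M'$ with domains $B,B'$ *fit* if $O=B\cap B'$ is closed in both, and they have the same sets, relations and marked queries when restricted to $O$.

A *demand* of $M$ is a pair $(a,C)$ with $a\in C^M$, where $C$ is $\exists R^-.D$ or $\exists^{\ge n}\rho.D$. A mosaic $M'$ *meets* it if $M$ and $M'$ fit, $a\in B'$, and respectively

- $a$ has an $R^{M'}$-predecessor in $D^{M'}$, or
- $a$ has at least $n$ $\rho$-successors in $D^{M'}$ when chains are evaluated by composing the relations $R^{M'}$ of the role names.

A set of mosaics is *saturated* if every demand of a member is met by an isomorphic copy of a member. It is a *certificate* if, in addition, $C_0^M\ne\emptyset$ for some member $M$.

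Define

$$\beta_0=1+Ns,\qquad\beta_{j+1}=\beta_j+Nsm(s^2\beta_j)^m,\qquad\beta=\beta_{2d}.$$

**Lemma 8.**

1. *If $C_0$ is satisfiable, it has a model in which every directed path has at most $2d$ edges.*
2. *If $C_0$ has such a model, it has a certificate whose mosaics have at most $\beta$ elements.*
3. *If $C_0$ has a certificate, it is satisfiable.*

The lemma yields an algorithm. List all mosaics whose domain is a subset of $\{1,\dots,\beta\}$. Repeatedly delete any mosaic with a demand that no copy of a remaining mosaic meets. The survivors form the greatest saturated subset of the list. Accept iff they form a certificate.

**Corollary 1.** *Concept satisfiability is decidable for $\mathcal{ALCQ}(\circ,\sqcup_=,\sqcap_=)\mathcal I_v$.*

**Proof of Part 1 of Lemma 8.** Given a model $\mathcal I$, take the domain $\Delta^{\mathcal I}\times\{-d,\dots,d\}$. Let $(a,i)$ inherit the concept names of $a$. For $i<d$, put an $R$-edge from $(a,i)$ to $(b,i+1)$ whenever $(a,b)\in R^{\mathcal I}$.

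All chains in $\rho$ have the same length. So if $i+|\rho|\le d$, the $\rho$-successors of $(a,i)$ are exactly the pairs $(b,i+|\rho|)$ with $(a,b)\in\rho^{\mathcal I}$. By induction on $C$, whenever $|i|+\mathrm{depth}(C)\le d$, the pair $(a,i)$ satisfies $C$ iff $a\in C^{\mathcal I}$. Take $i=0$ and $C=C_0$. ∎

**Proof of Part 2 of Lemma 8.** Let $\mathcal I$ be such a model. Call a query *small* if it has at most $N$ answers in $\mathcal I$. For $Y\subseteq\Delta^{\mathcal I}$, put $Y_0=Y$, and obtain $Y_{j+1}$ from $Y_j$ by adding all answers to small queries over $Y_j$.

For $j\ge1$, an element of $Y_{j+1}\setminus Y_j$ answers a query involving an element of $Y_j\setminus Y_{j-1}$. By induction, every element of $Y_{j+1}\setminus Y_j$ is therefore the end of a path with at least $j+1$ edges. The sequence is thus constant from $Y_{2d}$ on. Its limit $\mathrm{cl}(Y)$ is the least superset of $Y$ containing all answers to small queries over itself. There are at most $sm(s^2|Y_j|)^m$ queries over $Y_j$, so $|Y|\le\beta_0$ implies $|\mathrm{cl}(Y)|\le\beta$.

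For $1\le|Y|\le\beta_0$, define $M(Y)$ by restricting all $D^{\mathcal I}$ and $w^{\mathcal I}$ to $\mathrm{cl}(Y)$ and marking exactly the small queries. Conditions (M1)–(M3) are immediate. In (M4), $a$ has fewer than $n\le N$ $\rho$-successors in $D^{\mathcal I}$, and these include all answers to the queries concerned. In (M5), every answer to the new query also answers the old one. So $M(Y)$ is a mosaic.

Let $(a,C)$ be a demand of $M(Y)$. Let $Y'$ consist of $a$ together with a witnessing predecessor, or with $n$ witnessing successors and the individuals on their paths. The paths for one term suffice for each successor, so $|Y'|\le1+Ns$.

The set $O=\mathrm{cl}(\{a\})$ is contained in $\mathrm{cl}(Y)$ and in $\mathrm{cl}(Y')$. It is closed in both mosaics, and they agree on it. Renaming the elements of $\mathrm{cl}(Y')\setminus O$ to fresh ones gives a copy of $M(Y')$ that meets the demand. Hence the mosaics $M(Y)$ form a saturated set. It is a certificate, since $Y$ may contain an instance of $C_0$. ∎

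**Proof of Part 3 of Lemma 8.** Build a tree of mosaics $M_t$ with domains $B_t$, starting from a member with $C_0^M\ne\emptyset$. For each demand of $M_t$, add a child that is a copy of a member and meets the demand. Choose its elements outside $B_t$ fresh. Let $\mathcal J$ be the union of these mosaics on concept names and role names.

For each individual $a$, the tree nodes whose domains contain $a$ form a connected subtree $\mathcal T_a$. Adjacent mosaics agree on their overlap. Hence all mosaics containing $a$ agree on its concepts, and all mosaics containing both $a$ and $b$ agree on the relations between them. Put $D^*=\bigcup_tD^{M_t}$.

*Claim 1. If $a,b\in B_t$, $w\in\mathit{Fac}$ and $(a,b)\in w^{\mathcal J}$, then $(a,b)\in w^{M_t}$.*

By the agreement just noted, it suffices to prove the conclusion for some mosaic containing $a$ and $b$. We use induction on $k=|w|$. The case $k=1$ holds by definition.

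For $k\ge2$, take a $w$-path $a=a_0,\dots,a_k=b$. Consecutive individuals share a mosaic, so $\mathcal T'=\bigcup_{0<i<k}\mathcal T_{a_i}$ is connected and intersects both $\mathcal T_a$ and $\mathcal T_b$. Also $t\in\mathcal T_a\cap\mathcal T_b$. Three pairwise intersecting subtrees of a tree have a common node. The mosaic at that node contains $a$, $b$ and some $a_i$ with $0<i<k$. Apply the induction hypothesis to the two parts of the path, and then (M2).

*Claim 2. Let $(D;(a_1,w_1),\dots,(a_k,w_k))$ be marked in $M_t$. If $c\in D^*$ and $(a_i,c)\in w_i^{\mathcal J}$ for all $i$, then $c\in B_t$.*

We use induction on the distance from $t$ to $\mathcal T_c$, for all queries simultaneously. Suppose $c\notin B_t$. Let $t'$ be the neighbour of $t$ towards $\mathcal T_c$, and put $O=B_t\cap B_{t'}$.

An individual occurring on both sides of the tree edge $tt'$ belongs to $O$, and every edge of $\mathcal J$ lies within one mosaic. So a $w_i$-path from $a_i$ to $c$ visits some $b_i\in O$. Since $c\notin O$, the rest of the path from $b_i$ has a nonempty label $w_i'$.

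By Claim 1 and (M5), applied to one component at a time, the query $(D;(b_1,w'_1),\dots,(b_k,w'_k))$ is marked in $M_t$. It is a query over $O$, so it is also marked in $M_{t'}$. The induction hypothesis gives $c\in B_{t'}$, and Claim 1 shows that $c$ answers this query in $M_{t'}$. As $O$ is closed in $M_{t'}$, we obtain $c\in O$, a contradiction.

We now prove $C^{\mathcal J}=C^*$ by induction on $C\in\mathit{sub}$. Concept names and Boolean constructors are covered by the definition and (M1). Let $C$ be $\exists R^-.D$ or $\exists^{\ge n}\rho.D$. Then $C^*\subseteq C^{\mathcal J}$, because every demand is met. For $\exists R^-.D$, the converse follows from (M3), since every edge lies in a mosaic.

For $\exists^{\ge n}\rho.D$, let $a\in B_t\setminus C^*$. Any $\rho^{\mathcal J}$-successor $c\in D^{\mathcal J}=D^*$ of $a$ is reached through a term of $\rho$. By (M4) and Claim 2, $c\in B_t$. By Claim 1, $c$ is a $\rho^{M_t}$-successor of $a$. By (M4) there are fewer than $n$ such individuals, so $a\notin C^{\mathcal J}$.

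In particular, $C_0^{\mathcal J}\ne\emptyset$. ∎

### Complexity issues

A listed mosaic is described by $(s\beta)^{O(m)}$ bits. To test whether a copy of $M'$ meets a demand of $M$, it suffices to try the at most $(\beta+1)^\beta$ partial injections between their domains. The algorithm therefore runs in time $2^{(s\beta)^{O(m)}}$.

The recurrence gives $\log\beta_{j+1}\le m\log\beta_j+O(s^2)$, and hence

$$\log\beta\le m^{2d}\cdot O(s^3).$$

Without intersections we have $m=1$, and $\beta$ is singly exponential in $s$. In general $m,d\le s$, and $\beta$ is doubly exponential. The resulting running times match Theorems 1 and 2. Subsumption and unsatisfiability reduce to each other, and deterministic time classes are closed under complement.

**Theorem 3.** *With unary or binary coding of numbers, concept satisfiability and subsumption are*

1. *2ExpTime-complete for the logics from $\mathcal{ALCN}(\circ)\mathcal I_v$ to $\mathcal{ALCQ}(\circ,\sqcup_=)\mathcal I_v$;*
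2. *3ExpTime-complete for the logics from $\mathcal{ALCN}(\circ,\sqcap_=)\mathcal I_v$ to $\mathcal{ALCQ}(\circ,\sqcup_=,\sqcap_=)\mathcal I_v$.*

### 4.1 Two limits of the decidability result

Part 1 of Lemma 8 uses the same-length condition, and Part 2 uses the fact that counting only looks forward. Neither assumption can be dropped.

We reduce from the domino problem. Given a finite set of tile types with horizontal and vertical matching relations, it is undecidable whether $\mathbb Z^2$ can be tiled [3]. By compactness, this is equivalent to tiling $\mathbb N^2$.

**Counting predecessors.** Let $e_0=(0,0)$, $e_1=(1,0)$ and $e_2=(0,1)$. Take the scheme of height 3 that has, besides its spine, sorts $X^k_g$ of level $k$ for $k\le2$ and $g\in(\mathbb Z/3)^2$. Its additional edges are $X^k_g\to X^{k+1}_{g+e_i}$ for $k\le1$ and $i\le2$. Attach the following concepts.

- To $Z_3$ attach $\exists(R^-)^3.\top$.
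- To $X^k_g$ with $k\ge1$ attach $\exists^{\le3}R^-\sqcap\bigwedge_{i\le2}\exists R^-.X^{k-1}_{g-e_i}$.
- To $X^1_g$ also attach the Boolean concept saying that exactly one tile type holds.
- To $X^0_g$ attach $\bigvee\bigwedge_{i\le2}\exists R.(X^1_{g+e_i}\sqcap\tau_i)$. The disjunction ranges over triples of tile types in which $(\tau_0,\tau_1)$ matches horizontally and $(\tau_0,\tau_2)$ vertically.

Consider a $G$-structure satisfying these concepts, and let $\Delta_k$ be its set of non-spine individuals of level $k$. Let $f_i$ send an individual of sort $X^k_g$, $k\le1$, to its successor of sort $X^{k+1}_{g+e_i}$. Uniqueness of $(R\circ R)$-successors gives $f_if_j=f_jf_i$ on $\Delta_0$. The restrictions on predecessors make $f_0$ a bijection from $\Delta_0$ to $\Delta_1$ and from $\Delta_1$ to $\Delta_2$.

Define $\sigma_i=f_0^{-1}f_i$ on the nonempty set $\Delta_0$. Then

$$f_0f_0\sigma_1\sigma_2=f_1f_2=f_2f_1=f_0f_0\sigma_2\sigma_1,$$

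so $\sigma_1$ and $\sigma_2$ commute. For any $x\in\Delta_0$, assigning to $(a,b)$ the tile type of $f_0\sigma_1^a\sigma_2^bx$ tiles $\mathbb N^2$.

Conversely, given a tiling of $\mathbb Z^2$, take a spine and individuals $(k,p)$ of sort $X^k_{p\bmod3}$ for $p\in\mathbb Z^2$. Add the edges to the spine and the edges $(k,p)\to(k+1,p+e_i)$ for $k\le1$. Label $(1,p)$ with the tile at $p$. The six sums $e_i+e_j$ with $i\le j$ are distinct modulo 3, so this is a $G$-structure, and it satisfies the attached concepts. Lemma 2 completes the reduction.

**Unions of different lengths.** Let $\mathit{Tile}$ be the $\mathcal{ALC}$-concept saying that exactly one tile type holds, and that the types of all $X$- and $Y$-successors match it horizontally and vertically. Specifying the grid in the manner of [2], take

$$\begin{aligned}
\exists S^-.\top\sqcap\forall S^-.\Big(&\mathit{Tile}\sqcap\bigwedge_{f\in\{X,Y\}}\big(\mathit{fun}(f)\sqcap\forall f.\exists S.\top\big)\\
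&\sqcap\exists^{\le1}\big(S\sqcup(X\circ S)\sqcup(Y\circ S)\big)\sqcap\exists^{\le1}\big((X\circ Y)\sqcup(Y\circ X)\big)\Big).
\end{aligned}$$

By the restriction on the first union, the $S$-predecessors of an instance are closed under the functions $X$ and $Y$. By the restriction on the second, these functions commute there. So every model yields a tiling of $\mathbb N^2$. Conversely, a tiled grid with one common $S$-successor is a model.

**Theorem 4.** *Concept satisfiability in $\mathcal{ALCN}(\circ)\mathcal I_v$ becomes undecidable when either of the following is added:*

1. *the restriction $\exists^{\le3}R^-$, even if $R$ is the only role name and chains have length at most two;*
2. *number restrictions on unions that mix chains of lengths one and two.*

The first item strengthens Theorem 1 of [8], whose proof places inverses inside compositions.

## 5 Conclusions

We have determined the cost of inverse roles in value restrictions for the decidable logics of [8]. Grandi's undecidability theorem survives when counting along inverses is reduced to $\exists^{\le3}R^-$, and it fails when such counting is removed. His decidability theorem survives the addition of inverse value restrictions, but the complexity rises from NExpTime to 3ExpTime. The table summarizes concept satisfiability, with the results of this paper in bold.

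| Number restrictions on | No inverses | Inverses in value restrictions | With $\exists^{\le3}R^-$ as well |
|---|---|---|---|
| chains, with or without same-length unions | in NExpTime [8] | **2ExpTime-complete** | **undecidable** |
| the above and same-length intersections | in NExpTime [8] | **3ExpTime-complete** | **undecidable** |
| arbitrary unions of chains (unqualified) | decidable [9] | **undecidable** | **undecidable** |

The models built in Lemmata 3 and 7 are finite, so both lower bounds also apply to finite satisfiability. The upper bounds concern arbitrary models. We leave open whether the logics of Theorem 3 have the finite model property.
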